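# Optimal Stochastic Algorithms for Game Stationarity in Finite-Sum Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many robust learning and resource allocation tasks are nonconvex-concave (NC-C) minimax problems whose objective averages $n$ smooth components. Jiang, Zhu, Zheng and So gave a single-loop method that finds an $\epsilon$-game-stationary point in $\mathcal O(\epsilon^{-4})$ iterations and $\mathcal O(\sqrt n\,\epsilon^{-4})$ component gradients. We show that the optimal gradient complexity is $\Theta(n+\min\{\epsilon^{-4},n^{3/4}\epsilon^{-5/2}\})$, and we determine its dependence on the other problem parameters up to absolute constants. First, we give a single-loop method that uses $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(n+\epsilon^{-4})$ gradients. Its analysis treats the estimation error as a slowly moving linear perturbation of the objective. Second, an accelerated method attains the optimal rate for $n\le\epsilon^{-2}$ without logarithmic factors. Finally, we prove a matching lower bound for all randomized algorithms. The upper bounds need only mean-squared smoothness, while the lower bound holds even when every component is smooth.

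## I. Introduction

Training a model against worst-case weights or perturbations on a finite dataset leads to the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y):=\frac1n\sum_{i=1}^nf_i(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are compact convex sets and $f$ is concave in $y$ but possibly nonconvex in $x$. We count the component gradients needed to find an $\epsilon$-game-stationary point ($\epsilon$-GS), at which the first-order residuals of both players are at most $\epsilon$.

With exact gradients, smoothed gradient descent-ascent (GDA) takes $\mathcal O(\epsilon^{-4})$ iterations [2]. A dual perturbation lowers this to $\mathcal O(\epsilon^{-3})$ [3]. The work [4] attains $\mathcal O(\epsilon^{-5/2})$ and proves this optimal among projected zero-respecting methods. For finite sums, the work [1] adds variance reduction to smoothed GDA and obtains the gradient complexity $\mathcal O(\sqrt n\,\epsilon^{-4})$.

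More is known for neighboring problems. Under strong concavity, accelerated methods [5] and recursive estimators [6], [7] give better rates, and [7] proves near-matching bounds for the gradient of the value function. For NC-C finite sums, the work [8] characterizes, up to a logarithm, the complexity of stationarity of the Moreau envelope of the value function. The lower bounds for these criteria do not transfer to game stationarity.

The table compares the rates with the other parameters fixed. Rows marked † result from formally inserting the dual condition number $1/\epsilon$ into a bound stated for another setting or criterion. We include them to make the comparison as demanding as possible.

| Result | Component gradients |
|---|---|
| [1] | $\mathcal O(\sqrt n\,\epsilon^{-4})$ |
| [4] | $\mathcal O(n\epsilon^{-5/2})$ |
| [5]† | $\tilde{\mathcal O}(n\epsilon^{-2}+n^{3/4}\epsilon^{-5/2})$ |
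| [6], [7]† | $\tilde{\mathcal O}(n+\sqrt n\,\epsilon^{-3})$ |
| [8, Eq. (19)]† | $\mathcal O(n+\sqrt n\,\epsilon^{-5/2}+\epsilon^{-4})$ |
| **Theorem IV.1** (single loop) | $\mathcal O(n+\epsilon^{-4})$ |
| **Theorem V.1** | $\mathcal O(n\epsilon^{-2}+n^{3/4}\epsilon^{-5/2})$ |
| **Theorem VI.1** | $\Omega(n+\min\{\epsilon^{-4},n^{3/4}\epsilon^{-5/2}\})$ |

Let $L$ be the smoothness constant, $D$ the dual diameter and $\Delta$ the initial gap, as defined in Section III. Put $\kappa=LD/\epsilon$ and $A=L\Delta/\epsilon^2$. Our main result is that, for an absolute constant $\kappa_0$, all $n\ge1$ and all $A\ge\kappa\ge\kappa_0$, the optimal expected complexity is

$$\Theta\Big(n+A\big(\sqrt n+\min\{\kappa^2,\ n^{3/4}\sqrt\kappa\}\big)\Big).\tag{2}$$

It has three parts.

- A single-loop method has complexity $\mathcal O(n+A(\sqrt n+\kappa^2))$, which is optimal for $n\ge\kappa^2$. It improves both the iteration count and the gradient count of [1]. The method combines the updates of [2], [3], the probabilistic estimator of [9], and an anchor at the initial dual point as in [8]. The new step is an analysis that removes all dependence on $\kappa$ from the $\sqrt n$ term.
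- An accelerated method has complexity $\mathcal O(A(n+n^{3/4}\sqrt\kappa))$, which is optimal for $n\le\kappa^2$. The exponents are those suggested by [5]. The gain is a constrained GS guarantee with no logarithm.
- The lower bound in (2) holds for every randomized algorithm. The term $n+A\sqrt n$ is known for minimization [10]. To our knowledge, the remaining term is new for game stationarity beyond the zero-respecting case $n=1$ of [4].

We write $w=(x,y)$, $\mathcal W=\mathcal X\times\mathcal Y$ and $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. Superscripts $x,y$ denote blocks of a vector, $\Pi$ denotes projection, and $\mathcal N$ denotes a normal cone. The letter $C$ stands for an absolute constant that may change between occurrences.

## II. Motivating Applications

The improvement is largest when $n$ is large and the dual set has moderate diameter.

*A. Group-robust learning.* Suppose that each of several groups has $n$ samples with smooth losses $\ell_{g,i}$. Minimizing the worst group loss is (1) with $f_i(x,y)=\sum_gy_g\ell_{g,i}(x)$ and $\mathcal Y$ a simplex. Here $D\le\sqrt2$ for every $n$.

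*B. Fair power control.* The max-min rate problem described in [1] has the same form when each user's rate is averaged over $n$ channel realizations.

In both cases, Theorem IV.1 needs only a constant number of passes over the data once $n\gtrsim\epsilon^{-4}$.

## III. Problem Description and Algorithm Design

Each $f_i$ is continuously differentiable near $\mathcal W$. An oracle call selects $i\in[n]$ and $w\in\mathcal W$ and returns $f_i(w)$ and $\nabla f_i(w)$. A point $w_0=(x_0,y_0)\in\mathcal W$ is given.

**Assumption III.1.** The average $f(x,\cdot)$ is concave for every $x\in\mathcal X$, the diameter of $\mathcal Y$ is at most $D$, and

$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2\qquad(w,w'\in\mathcal W).$$

**Assumption III.2.** For every $x\in\mathcal X$, both $\Phi(x)$ and $f(x,y_0)+L\|x-x_0\|^2$ are at least $\Phi(x_0)-\Delta$.

**Remark III.1.** The variance estimates in [1] also use mean-squared smoothness. Assumption III.2 only names the initial gap. For example, let $y_0$ result from one projected ascent step of size $1/L$ on $f(x_0,\cdot)$. Then $\Phi(x_0)-f(x_0,y_0)\le LD^2/2$, so $\Phi(x)-f(x,y_0)\le LD^2/2+LD\|x-x_0\|$. Hence $\Delta=\Phi(x_0)-\min\Phi+LD^2$ is admissible.

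**Definition III.1.** Let

$$\mathcal R_x(w)=\operatorname{dist}(0,\nabla_xf(w)+\mathcal N_{\mathcal X}(x)),\qquad\mathcal R_y(w)=\operatorname{dist}(0,-\nabla_yf(w)+\mathcal N_{\mathcal Y}(y)),$$

and $\mathcal R=\max\{\mathcal R_x,\mathcal R_y\}$. As in [1], a random point of $\mathcal W$ is an *$\epsilon$-GS in expectation* if $\mathbb E\mathcal R_x\le\epsilon$ and $\mathbb E\mathcal R_y\le\epsilon$.

For the upper bounds we translate and rescale so that $y_0=0$ and $L=D=1$. This preserves $A$ and $\kappa$, and the condition $A\ge\kappa\ge1$ becomes $\epsilon\le\min\{1,\Delta\}$. We set $\mu=\epsilon/C_*$ for a sufficiently large absolute constant $C_*\ge96$. For an arbitrary center $z$ and tilt $\ell$, define

$$K(x,y;z,\ell)=f(x,y)+\|x-z\|^2-\frac\mu2\|y\|^2+\langle\ell,y\rangle.$$

Let $\nabla_b(w,w')$ be the average of $\nabla f_i(w)-\nabla f_i(w')$ over $b$ fresh independent uniform indices. For a small absolute constant $c\in(0,1)$, put

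$$\rho=c\mu,\qquad p=\rho\mu,\qquad b=\lceil1/\rho\rceil,\qquad p'=\mu/\sqrt n,\qquad b'=\lceil\mu\sqrt n\rceil.$$

**Algorithm 1 (Anchored smoothed GDA).** Set $z_0=x_0$ and $a_0=v_0=\nabla f(w_0)$. For $t=0,\dots,T-1$, using independent coins, compute

$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\big(x_t-\tfrac14(v_t^x+2(x_t-z_t))\big),\\
y_{t+1}&=\Pi_{\mathcal Y}\big(y_t+\tfrac1{18}(v_t^y-\mu y_t)\big),\\
z_{t+1}&=z_t+\rho(x_{t+1}-z_t),\\
a_{t+1}&=\begin{cases}\nabla f(z_{t+1},y_0)&\text{with probability }p',\\ a_t+\nabla_{b'}((z_{t+1},y_0),(z_t,y_0))&\text{otherwise,}\end{cases}\\
v_{t+1}&=\begin{cases}a_{t+1}+\nabla_{b^2}(w_{t+1},(z_{t+1},y_0))&\text{with probability }p,\\ v_t+\nabla_b(w_{t+1},w_t)&\text{otherwise.}\end{cases}
\end{aligned}$$

Return a uniformly chosen point among $w_1,\dots,w_T$.

Only the anchor $a_t$ uses full gradients, and it follows the slow variable $z_t$. The estimator $v_t$ is refreshed from the anchor at a cost independent of $n$.

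## IV. Convergence Analysis

We use the following notation, omitting $(z,\ell)$ when it is fixed.

1. $d(y;z,\ell)=\min_{x\in\mathcal X}K$, with minimizer $x(y,z)$.
2. $P(z,\ell)=\max_{y\in\mathcal Y}d$, and $(x^*,y^*)$ is the saddle point of $K$.
3. $V(w;z,\ell)=K-2d+2P$, the potential of [2]. Note that $V\ge P$.

Define

$$e_t=v_t-\nabla f(w_t),\qquad\alpha_t=a_t-\nabla f(z_t,y_0),\qquad u_t=x_{t+1}-z_t,\qquad\delta_t=w_{t+1}-w_t.$$

The update of $w_t$ is an *exact* GDA step on $K(\cdot\,;z_t-e_t^x/2,\,e_t^y)$. We therefore evaluate $V$ at these perturbed parameters:

$$V_t=V(w_t;z_t-e_t^x/2,\,e_t^y),\qquad\Psi_t=V_t+\frac\gamma\mu\|e_t\|^2+\frac{2\gamma\rho}{p'}\|\alpha_t\|^2.$$

Here $\gamma\ge1$ is an absolute constant. With this choice, an error that persists through an iteration costs only $\mathcal O(\rho\|e_t\|^2)$.

### A. Descent Property of $\Psi_t$

The first two lemmas describe an exact step and a change of parameters. They are proved in Appendix B.

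**Lemma IV.1.** Fix $(z,\ell)$ and $w\in\mathcal W$, and let

$$x^+=\Pi_{\mathcal X}(x-\tfrac14\nabla_xK(w)),\qquad y^+=\Pi_{\mathcal Y}(y+\tfrac1{18}\nabla_yK(w)).\tag{3}$$

With $\delta=w^+-w$, the following hold.

- (a) $V(w^+)\le V(w)-\|\delta\|^2$.
- (b) $\|x(y^+,z)-x^*\|^2\le C\|\delta\|^2/\mu$.
- (c) $\mathcal R(w^+)\le19\|\delta\|+2\|x^+-z\|+\|\ell\|+\mu$.
- (d) $\|\delta\|^2\le C\big(P-d(y)+\|x-x(y,z)\|^2\big)$.

**Lemma IV.2.** Let $d',P',V'$ denote the values at $(z+h,\ell+h')$, with $w$ unchanged. Then

$$d'\ge d+2\langle z-x(y,z),h\rangle+\langle y,h'\rangle-\|h\|^2,\tag{4}$$

$$P'\le P+2\langle z-x^*,h\rangle+\langle y^*,h'\rangle+\|h\|^2+\frac{\|h'\|^2}{2\mu},\tag{5}$$

$$V'\le V+\langle2(z-x)+4(x(y,z)-x^*),h\rangle+\langle2y^*-y,h'\rangle+5\|h\|^2+\frac{\|h'\|^2}\mu.\tag{6}$$

Let $\mathbb E_t$ condition on the history before iteration $t$. Appendix C combines the lemmas with variance estimates to prove the following.

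**Proposition IV.1.** For suitable absolute constants $\gamma$ and $c$,

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac14\|\delta_t\|^2-\tfrac\rho2\|u_t\|^2-\rho\|e_t\|^2+3\gamma\rho\mu^2.$$

### B. Convergence Theorem

**Theorem IV.1.** Let Assumptions III.1 and III.2 hold with $A\ge\kappa\ge1$. Algorithm 1 with $T=\lceil\Delta/(\rho\mu^2)\rceil=\mathcal O(A\kappa)$ returns $\hat w$ with $\mathbb E\mathcal R(\hat w)^2\le\epsilon^2$. Its expected number of oracle calls is $\mathcal O(n+A(\sqrt n+\kappa^2))$.

*Proof.* Assumption III.2 gives, at $(z,\ell)=(x_0,0)$,

$$K(w_0)\le\Phi(x_0),\qquad P\le\Phi(x_0),\qquad d(y_0)\ge\Phi(x_0)-\Delta.\tag{7}$$

For all $(z,\ell)$ it gives

$$P(z,\ell)\ge\Phi(x_0)-\Delta-\mu/2-\|\ell\|.\tag{8}$$

Thus $\Psi_0\le\Phi(x_0)+2\Delta$. Since $\|e_T\|\le\|e_T\|^2/\mu+\mu/4$, we also have $\Psi_T\ge\Phi(x_0)-2\Delta$. Summing Proposition IV.1 yields

$$\frac1T\sum_{t<T}\mathbb E\big[\|\delta_t\|^2+\|u_t\|^2+\|e_t\|^2\big]\le\frac{C\Delta}{\rho T}+C\mu^2\le C\mu^2.$$

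Lemma IV.1(c), applied at the perturbed parameters, gives $\mathbb E\mathcal R(\hat w)^2\le C\mu^2$. This is at most $\epsilon^2$ for large $C_*$.

Initialization costs $n$ calls. The expected cost of an iteration is at most $p'n+2b'+2pb^2+2b=\mathcal O(\sqrt n/\kappa+\kappa)$. ∎

**Remark IV.1.** The second algorithm of [1] avoids full gradients by storing $\mathcal O(n)$ vectors. After initialization, Algorithm 1 can avoid them with $\mathcal O(1)$ vectors.

Always update $a_t$ recursively, and divide time into periods of $m=\lceil n/b'\rceil$ iterations. During a period starting at $t_0$, accumulate $\nabla f(z_{t_0},y_0)$ using $b'$ components per iteration. At its end, add $\nabla f(z_{t_0},y_0)-a_{t_0}$ to the anchor. Then $\alpha_t$ is a sum of at most the last $2m$ martingale increments, so

$$\sum_{t\le T}\mathbb E\|\alpha_t\|^2\le\frac{2m\rho^2}{b'}\sum_{t<T}\mathbb E\|u_t\|^2\le4c^2\sum_{t<T}\mathbb E\|u_t\|^2.$$

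After summing the inequalities of Appendix C over $t$, this bound replaces the last term of $\Psi_t$, and Theorem IV.1 remains valid.

## V. Accelerated Smoothed Gradient Descent-Ascent

For $n<\kappa^2$, momentum gives a better rate. We apply it once per epoch, as Katyusha X [11] does for minimization. An epoch consists of a fixed number of variance-reduced extragradient steps in the spirit of [12], [13]. In this section $\ell=0$, the letters $u_t,v_t$ denote dual points, and

$$\tau=\max\Big\{2\mu,\frac1{48\sqrt n}\Big\},\quad\theta=\frac12\sqrt{\frac\mu\tau},\quad\rho=\frac\theta{24},\quad m=\Big\lceil\frac{64}{\tau^2}\Big\rceil,\quad\eta=\frac1{m\tau}.$$

**Algorithm 2.** Set $z_0=x_0$ and $v_0=y_0$. For $t=0,\dots,T-1$:

1. Set $z_{t+1}=z_t+\rho(x_t-z_t)$, $u_t=(y_t+\theta v_t)/(1+\theta)$ and $w^0=(x_t,u_t)$.
2. Let $H_i(w)=(\nabla_xf_i(w)+2(x-z_{t+1}),\,-\nabla_yf_i(w)+\mu y)$, with average $H$. Compute $H(w^0)$.
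3. For $k=0,\dots,m-1$, draw a uniform index $i_k$ and set
$$\begin{aligned}\hat w^k&=\Pi_{\mathcal W}(w^k-\eta H(w^0)),\\ g^k&=H(w^0)+H_{i_k}(\hat w^k)-H_{i_k}(w^0)+\tau(\hat w^k-w^0),\\ w^{k+1}&=\Pi_{\mathcal W}(w^k-\eta g^k).\end{aligned}$$
4. Set $w_{t+1}=\frac1m\sum_k\hat w^k$ and $G=\tau(w_{t+1}+w^m-2w^0)$.
5. Set $v_{t+1}=\Pi_{\mathcal Y}((1-\theta)v_t+\theta u_t+2\theta G^y/\mu)$.

Choose $t$ uniformly from $\{0,\dots,T-1\}$. Return the exact step (3) from $w_t$ with parameters $(z_t,0)$.

### A. Convergence Analysis

Define the tracking error

$$\mathcal E_t(z)=P(z)-d(y_t;z)+\frac\mu4\|v_t-y^*(z)\|^2+\frac14\|x_t-x(y_t,z)\|^2$$

and the potential $\Xi_t=P(z_t)+\mathcal E_t(z_t)$. The next two statements are proved in Appendix D.

**Lemma V.1.** $\mathbb E_t\mathcal E_{t+1}(z_{t+1})\le(1-\theta)\mathcal E_t(z_{t+1})$.

**Proposition V.1.** $\mathbb E_t\Xi_{t+1}\le\Xi_t-6\rho\,\mathcal E_t(z_t)-\frac\rho2\|x_t-z_t\|^2$.

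**Theorem V.1.** Under the assumptions of Theorem IV.1, Algorithm 2 with $T=\lceil\Delta/(\rho\mu^2)\rceil$ returns $\hat w$ with $\mathbb E\mathcal R(\hat w)^2\le\epsilon^2$. It uses $\mathcal O(A(n+n^{3/4}\sqrt\kappa))$ oracle calls.

*Proof.* By (7), strong concavity of $d$ and strong convexity of $K(\cdot,y_0)$, the three terms of $\mathcal E_0(z_0)$ are at most $\Delta$, $\Delta/2$ and $\Delta/2$. With (8), this gives $\Xi_0-\Xi_T\le4\Delta$. Summing Proposition V.1 shows that

$$\frac1T\sum_{t<T}\mathbb E\big[\mathcal E_t(z_t)+\|x_t-z_t\|^2\big]\le8\mu^2.$$

Lemma IV.1(c) and (d) give $\mathbb E\mathcal R(\hat w)^2\le C\mu^2\le\epsilon^2$. Each epoch costs $n+2m=\mathcal O(n)$ calls, and $T=\mathcal O(A(1+n^{-1/4}\sqrt\kappa))$. ∎

## VI. A Matching Lower Bound

We return to general $L$ and $D$. The construction draws on three earlier ideas: dual paths between primal stages [5], [14], norm constraints that a small residual forces to be inactive [4], and orthogonal branching with a binomial count of reachable directions [8]. The function $\psi$ below joins them so that *every* feasible dual point has to obey the residual barrier.

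### A. Hidden Coordinates

An instance has a finite set of *nodes*. Node $\alpha$ has a weight $\omega_\alpha>0$, a block of variables $\mathbf w_\alpha\in\mathbb R^M$, and a secret index $\pi_\alpha\in[M]$. The secrets are independent and uniform. The *value* of the node is entry $\pi_\alpha$ of its block, and the components $F_i$ depend on the secrets only through node values. Given $\delta>0$, a node is *small* if its value has modulus less than $\delta$.

We use the norm $\|w\|^2=\sum_\alpha\omega_\alpha\|\mathbf w_\alpha\|_2^2$, which is Euclidean after a known rescaling. Feasible sets do not depend on the secrets and lie in a ball whose radius does not depend on $M$.

The next lemma is a coordinate version of the random embedding argument of [15]. All lemmas of this section are proved in Appendix E.

**Lemma VI.1.** Suppose that each index sequence $i_1,\dots,i_N$ determines node sets $\emptyset=S_0\subseteq\dots\subseteq S_N$, where $S_t$ depends only on $i_1,\dots,i_t$. Suppose also that the following holds at every feasible point where all nodes outside $S_{t-1}$ are small: replacing the values of the nodes outside $S_t$ by the constant $0$ in the formula for $F_{i_t}$ changes neither its value nor its gradient.

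Then, for large $M$ and any randomized algorithm making $N$ calls, all nodes outside $S_N$ are small at the output with probability at least $3/4$.

### B. The Hard Instance

Fix integers $T\ge1$, $q\in[n]$ and $k\ge k_0:=3/\beta^2$, where $\beta=1/96$. Put $R=kq^{1/4}$.

Stage $j\in[T]$ has two primal nodes of weight one, with values $a_j$ and $s_j$. Set $s_0=1$. The stage also has a tree of dual nodes indexed by words $\alpha\in[q]^l$, $0\le l\le k$, with weights $q^{-l}$ and values $y_{j,\alpha}$. Let $\mathbf y_{j,l}$ collect all its blocks at depth $l$. Let $u_j$ be the root value and $\bar y_j$ the mean of the leaf values.

The set $\mathcal X$ requires each $s$-block to be nonnegative with sum at most one, and the $a$-blocks to be nonnegative with joint norm at most $R$. The set $\mathcal Y$ is the ball of radius $6\sqrt kR$ about the origin. The initial point is $0$.

Define

$$\phi(t)=\tfrac12(t_+)^2,\qquad\psi(m,\nu)=\phi(m+\nu_+)-2\phi(m+\nu_+/2).$$

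Direct differentiation shows that $\nabla\psi$ is Lipschitz and

$$\partial_m\psi\le\nu_+/2,\qquad0\le\partial_\nu\psi\le\nu_+/2,\qquad\psi(m,\nu)=-\phi(m)\ \text{ for }\nu\le0.\tag{9}$$

We also need a version of the product $uv$ that vanishes near the origin. Fix $0<\eta\le1/q$ and a smooth nondecreasing $\chi_0$ equal to $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With $r=\sqrt{u^2+v^2}$, set

$$\chi(u,v)=\chi_0\big(B^{-1}\ln(r/\eta)\big),\qquad\lambda(u,v)=uv\,\chi(u,v).$$

For $B\ge1$ we have $r\|\nabla\chi\|+r^2\|\nabla^2\chi\|\le C/B$. A large $B$ therefore ensures

$$\Big\|\nabla^2\lambda-\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big\|\le\eta,\qquad\|\nabla\lambda-\nabla(uv)\|\le C\eta.\tag{10}$$

Moreover, $\lambda=0$ on $[-\delta,\delta]^2$ for $\delta=\eta e^{-B}/2$. Put

$$\nu_j=\bar y_j-\beta\|\mathbf y_{j,k}\|-\delta,\qquad\Lambda_{j,l}=\sum_{g\in[q]}\Lambda^g_{j,l},\qquad\Lambda^g_{j,l}=q^{-l}\sum_{\alpha\in[q]^{l-1}}\lambda(y_{j,\alpha},y_{j,\alpha g}).$$

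The objective is $F=U-W-4k\eta\|y\|^2$, where

$$U=\sum_{j=1}^T\Big[\psi(a_j-u_j-2\delta,\nu_j)-\beta\|\mathbf y_{j,k}\|^2-2k\sum_{l=1}^k\big(\|\mathbf y_{j,l-1}\|^2+\|\mathbf y_{j,l}\|^2-2\Lambda_{j,l}\big)\Big],$$

$$W=\sum_{j=1}^T\Big[\phi\big(s_{j-1}+\tfrac{a_j}4-2\delta\big)+\phi\big(s_j-\tfrac{a_j}4-2\delta\big)+\phi(s_{j-1}+2s_j-1-2\delta)+\tfrac1{25}\phi\big(\nu_j-\tfrac{1-s_j}4\big)\Big].$$

Partition $[n]$ into $q$ groups of sizes $n_g\ge n/(2q)$. For $i$ in group $g$, obtain $F_i$ from $F$ by replacing each $\Lambda_{j,l}$ with $(n/n_g)\Lambda^g_{j,l}$. The average of the $F_i$ is $F$.

**Lemma VI.2.** The function $F$ is concave in $y$ on the feasible set. It satisfies $\max_yF(0,y)\le0$ and $F(x,0)\ge-4T-R^2$. Each $F_i$ is $C_1$-smooth with respect to the norm $(\|x\|^2+k\sqrt q\|y\|^2)^{1/2}$, where $C_1$ is absolute.

**Lemma VI.3.** For sufficiently small $\eta$, independent of $M$ and the secrets, every feasible point at which $F$ has $\mathcal R_x\le1/2000$ and $\mathcal R_y\le R/(400\sqrt k)$ satisfies $s_T=1$.

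**Lemma VI.4.** The hypothesis of Lemma VI.1 holds with $N=T\lfloor\beta^2kq/3\rfloor$ and with the node $s_T$ outside $S_N$.

### C. Lower Bound Theorem

**Theorem VI.1.** There is an absolute constant $\kappa_0$ with the following property. Let $n\ge1$ and $A\ge\kappa\ge\kappa_0$. Suppose that a randomized algorithm returns an $\epsilon$-GS in expectation on every instance with $L$-smooth components that satisfies Assumptions III.1 and III.2. Then its worst-case expected number of oracle calls is

$$\Omega\Big(n+A\big(\sqrt n+\min\{\kappa^2,n^{3/4}\sqrt\kappa\}\big)\Big).$$

*Proof.* It suffices to give random instances on which every algorithm with $N$ calls has $\mathcal R>4\epsilon$ with probability at least $3/4$. Indeed, an algorithm with expected cost at most $N/4$ exceeds $N$ calls with probability at most $1/4$. It then has $\mathcal R>4\epsilon$ with probability at least $1/2$, so $\mathbb E[\mathcal R_x+\mathcal R_y]>2\epsilon$ on some fixed instance.

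*The term involving $\kappa$.* Let $\sigma=8000C_1\epsilon/L$ and $\sigma'=\sigma\sqrt k\,q^{1/4}$. On the correspondingly scaled sets, define

$$f_i(x,y)=\frac{L\sigma^2}{C_1}F_i(x/\sigma,y/\sigma').$$

By Lemma VI.2, each $f_i$ is $L$-smooth. The dual diameter is $12\sigma R^2$. Assumption III.2 holds if $C_2(4T+R^2)\le A$, where $C_2=8000^2C_1$.

Take $T=\lfloor A/(8C_2)\rfloor$. Since $A\ge\kappa$, both the diameter and gap requirements hold whenever $R^2=k^2\sqrt q\le c_1\kappa$, for a small absolute $c_1$. Choose

$$q=\min\{n,\lfloor(c_1\kappa/k_0^2)^2\rfloor\},\qquad k=\lfloor\sqrt{c_1\kappa}\,q^{-1/4}\rfloor.$$

For large $\kappa_0$ we have $T,q\ge1$ and $k\ge k_0$.

If $f$ has $\mathcal R\le4\epsilon$, then $F$ has $\mathcal R_x\le1/2000$ and $\mathcal R_y\le R/(2000\sqrt k)$. Lemma VI.3 then gives $s_T=1$. By Lemmas VI.1 and VI.4, this has probability at most $1/4$ after

$$N=T\lfloor\beta^2kq/3\rfloor=\Omega(Aq^{3/4}\sqrt\kappa)=\Omega\big(A\min\{n^{3/4}\sqrt\kappa,\kappa^2\}\big)$$

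calls. This proves the theorem for $n<4$.

*The term $n+A\sqrt n$.* We include a short proof for compact sets; compare [10]. Let $\mathcal Y=\{0\}$. Use nodes $(j,i)\in[T]\times[n]$ of weight $1/n$, with each block nonnegative and of sum at most one. Denote their values by $s_{j,i}$ and the stage means by $\bar s_j$, with $\bar s_0=1$. Set

$$F_i=-\sum_{j=1}^T\chi_0(4\bar s_{j-1}-3)\,s_{j,i}.$$

These functions take values in $[-T,0]$. They are $C_3\sqrt n$-smooth for an absolute $C_3$, because $|s_{j,i}|\le1$ and the linear maps $\bar s_j$ and $s_{j,i}$ have norms $1$ and $\sqrt n$. For $T=1$ they are linear.

Divide $N=T\lfloor n/4\rfloor$ calls into $T$ equal windows. In window $j$, let $S_t$ contain all earlier stages and the nodes $(j,i)$ whose index $i$ has been queried in that window. Take $\delta=1/8$. If the nodes outside $S_{t-1}$ are small, then $\bar s_l<3/8$ for all $l\ge j$, so the summands after the $j$th vanish locally. Lemma VI.1 applies and gives $\bar s_T<3/8$ at the output with probability at least $3/4$.

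At such a point, take the first $j$ with $\bar s_j<3/4$. A fraction $p>1/4$ of its nodes have value below one. Each can be raised at unit rate, lowering another entry of its block if necessary. This feasible direction has norm at most $\sqrt{2p}$ and directional derivative at most $-p$. Hence $\mathcal R_x>1/3$.

Finally, set $f_i(x)=(\Delta/T)F_i(12\epsilon Tx/\Delta)$ with $T=\max\{1,\lfloor A/(144C_3\sqrt n)\rfloor\}$. The components are $L$-smooth, the gap is at most $\Delta$, and the residual above exceeds $4\epsilon$. Also $N=\Omega(n+A\sqrt n)$. ∎

Theorem IV.1 matches this bound for $n\ge\kappa^2$. Theorem V.1 matches it for $n\le\kappa^2$, since then $n\le n^{3/4}\sqrt\kappa$. This proves (2).

## VII. Conclusion

We determined the gradient complexity of game stationarity for NC-C finite sums up to absolute constants, under both mean-squared and individual smoothness. With the other parameters fixed, it is $n^{3/4}\epsilon^{-5/2}$ for $n\le\epsilon^{-2}$, stays at $\epsilon^{-4}$ for $\epsilon^{-2}\le n\le\epsilon^{-4}$, and is $n$ beyond that. A single loop suffices in the last two ranges, while our method for the first range uses epochs. The lower bound uses very high dimension, and its components need not be concave individually. Faster rates may be possible in fixed dimension or with concave components.

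## Appendix A. Useful Lemmas

The function $K$ is $1$-strongly convex and $3$-smooth in $x$, and $\mu$-strongly concave in $y$. It thus has a unique saddle point, and $P=\min_x\max_yK$. Adding the optimality conditions of two minimizers gives

$$\|x(y,z)-x(y',z')\|\le\|y-y'\|+2\|z-z'\|.\tag{11}$$

The function $d$ is $\mu$-strongly concave. By Danskin's theorem and (11), its gradient $\nabla d(y)=\nabla_yK(x(y,z),y)$ is $3$-Lipschitz. Strong convexity and $K(x^*,y)\le P$ give

$$K(x,y)\ge d(y)+\tfrac12\|x-x(y,z)\|^2,\qquad\|x(y,z)-x^*\|^2\le2(P-d(y)).\tag{12}$$

Suppose that moving $z$ by $h$ moves the saddle point by $(h_x,h_y)$. Adding the two saddle-point optimality conditions gives $\|h_x\|^2+\mu\|h_y\|^2\le2\langle h,h_x\rangle$. Therefore

$$\sqrt\mu\,\|y^*(z+h)-y^*(z)\|\le\|h\|.\tag{13}$$

## Appendix B. Descent of $V$

*Proof of Lemma IV.1.* Let $\bar x=x(y,z)$ and $g=\nabla_yK(w)$. The map $x\mapsto\Pi_{\mathcal X}(\frac12x+\frac12z-\frac14\nabla_xf(x,y))$ is a $\frac34$-contraction with fixed point $\bar x$. Hence

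$$\|x-\bar x\|\le4\|\delta^x\|,\qquad\|\delta^x\|\le2\|x-\bar x\|.\tag{14}$$

The dual projection gives $\langle g,\delta^y\rangle\ge18\|\delta^y\|^2$. The primal projection, smoothness and concavity give

$$K(x^+,y)\le K(x,y)-\tfrac52\|\delta^x\|^2,\qquad K(x^+,y^+)\le K(x^+,y)+\langle g,\delta^y\rangle+\|\delta^x\|\|\delta^y\|,$$

$$d(y^+)\ge d(y)+\langle g,\delta^y\rangle-\|x-\bar x\|\|\delta^y\|-\tfrac32\|\delta^y\|^2.\tag{15}$$

Together these yield

$$V(w^+)-V(w)\le-\tfrac52\|\delta^x\|^2-15\|\delta^y\|^2+9\|\delta^x\|\|\delta^y\|\le-\|\delta\|^2,$$

which is (a).

The vector $g-18\delta^y$ lies in $\mathcal N_{\mathcal Y}(y^+)$ and is within $21\|\delta^y\|+4\|\delta^x\|$ of $\nabla d(y^+)$. Strong concavity gives $P-d(y^+)\le(21\|\delta^y\|+4\|\delta^x\|)^2/(2\mu)$. Now (12) gives (b).

For (c), insert this normal vector and $-\nabla_xK(w)-4\delta^x\in\mathcal N_{\mathcal X}(x^+)$ into Definition III.1.

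Finally, (15) implies $P-d(y)\ge16\|\delta^y\|^2-\frac12\|x-\bar x\|^2$. With (14), this proves (d). ∎

*Proof of Lemma IV.2.* The change of parameters adds exactly $2\langle z-x,h\rangle+\|h\|^2+\langle y,h'\rangle$ to $K(x,y)$.

To obtain (4), use the first inequality of (12), minimize over $x$, and note that $\frac12r^2-2r\|h\|\ge-2\|h\|^2$. To obtain (5), fix $x=x^*$, use $K(x^*,y)\le P-\frac\mu2\|y-y^*\|^2$, and maximize over $y$. Combining the three relations gives (6). ∎

## Appendix C. Descent of $\Psi$ in Algorithm 1

*The estimators.* Let $r_t$ be the value that $e_{t+1}$ takes if the refresh branch is selected. The variance of $\nabla_b(w,w')$ is at most $\|w-w'\|^2/b$. Since $\rho^2/b'\le c^2p'$ and $\|w_{t+1}-(z_{t+1},y_0)\|^2\le\|u_t\|^2+1$, we obtain

$$\mathbb E_t\|\alpha_{t+1}\|^2\le(1-p')\|\alpha_t\|^2+c^2p'\|u_t\|^2,\tag{16}$$

$$\mathbb E_t\|r_t\|^2\le\mathbb E_t\|\alpha_{t+1}\|^2+\rho^2(\|u_t\|^2+1)\le\|\alpha_t\|^2+2c^2\|u_t\|^2+\mu^2,\tag{17}$$

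$$\mathbb E_t\|e_{t+1}\|^2\le(1-p)\|e_t\|^2+\rho\|\delta_t\|^2+p\,\mathbb E_t\|r_t\|^2.\tag{18}$$

Put $\varepsilon_t=e_{t+1}-e_t$ and $s^2=\mathbb E_t\|r_t-e_t\|^2$. In the recursive branch, $\varepsilon_t$ has mean zero. Thus

$$\|\mathbb E_t\varepsilon_t\|\le ps,\qquad\mathbb E_t\|\varepsilon_t\|^2\le\rho\|\delta_t\|^2+ps^2.\tag{19}$$

*The function $V_t$.* Apply Lemma IV.1(a) at the parameters $(z_t-e_t^x/2,e_t^y)$. Then apply (6) at $w_{t+1}$ with

$$h=\rho u_t-\varepsilon_t^x/2,\qquad h'=\varepsilon_t^y.$$

The coefficient of $h$ is $-2u_t-e_t^x+4\xi$, where $\|\xi\|^2\le C\|\delta_t\|^2/\mu$ by Lemma IV.1(b). The coefficient of $h'$ has norm at most $3$. Both are determined by the history.

Using (19), $p=\rho\mu$ and Young's inequality, we get

$$\begin{aligned}
\langle-2u_t-e_t^x+4\xi,\mathbb E_th\rangle&\le-\tfrac32\rho\|u_t\|^2+C\rho(\|e_t\|^2+\|\xi\|^2+s^2),\\
3\|\mathbb E_th'\|&\le\tfrac32\rho(\mu^2+s^2),\\
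\mathbb E_t\big[5\|h\|^2+\|h'\|^2/\mu\big]&\le10\rho^2\|u_t\|^2+c\|\delta_t\|^2+\rho s^2.
\end{aligned}$$

Here $C$ does not depend on $c$, and $\rho\|\xi\|^2\le Cc\|\delta_t\|^2$. So there is an absolute $C_0$ such that, for all sufficiently small $c$,

$$\mathbb E_tV_{t+1}\le V_t-\tfrac12\|\delta_t\|^2-\rho\|u_t\|^2+C_0\rho\big(\|e_t\|^2+\mathbb E_t\|r_t\|^2+\mu^2\big).$$

*Combining the estimates.* Set $\gamma=C_0+1$. Add $\gamma/\mu$ times (18) and $2\gamma\rho/p'$ times (16). The total coefficient of $\mathbb E_t\|r_t\|^2$ is at most $2\gamma\rho$. After applying (17), the extra terms in $\|\alpha_t\|^2$ cancel, leaving

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-(\tfrac12-\gamma c)\|\delta_t\|^2-\rho(1-6\gamma c^2)\|u_t\|^2-\rho\|e_t\|^2+3\gamma\rho\mu^2.$$

A sufficiently small $c$ proves Proposition IV.1. ∎

## Appendix D. Descent of $\Xi$ in Algorithm 2

*Proof of Lemma V.1.* Fix $z=z_{t+1}$ and take all expectations conditionally on the start of the epoch. Define

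$$Q=\frac1m\sum_k\|\hat w^k-w^0\|^2,\qquad\xi^k=g^k-H(\hat w^k)-\tau(\hat w^k-w^0),\qquad\bar\xi=\frac1m\sum_k\xi^k.$$

The $\xi^k$ are martingale differences. Assumption III.1 gives

$$\mathbb E\|\bar\xi\|^2\le\mathbb EQ/m,\qquad\mathbb E\|g^k-H(w^0)\|^2\le16\,\mathbb E\|\hat w^k-w^0\|^2.$$

Test the projection defining $w^{k+1}$ at $w\in\mathcal W$, and the one defining $\hat w^k$ at $w^{k+1}$. Adding the results and using Young's inequality gives the extragradient estimate [12]

$$\eta\langle g^k,\hat w^k-w\rangle\le\tfrac12\|w^k-w\|^2-\tfrac12\|w^{k+1}-w\|^2+\tfrac{\eta^2}2\|g^k-H(w^0)\|^2.$$

Sum over $k$ and divide by $\eta m=1/\tau$. Simultaneously for all $w\in\mathcal W$,

$$\frac1m\sum_k\langle H(\hat w^k),\hat w^k-w\rangle\le\langle G+\bar\xi,w-w^0\rangle-\tau Q-\frac\tau2\|w^m-w^0\|^2+Z,\tag{20}$$

where

$$Z=\frac1m\sum_k\Big(\frac\eta2\|g^k-H(w^0)\|^2-\langle\xi^k,\hat w^k-w^0\rangle\Big),\qquad\mathbb EZ\le8\eta\,\mathbb EQ\le\frac\tau8\mathbb EQ.$$

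Take $w=(\tilde x,y)$, where $\tilde x=x(y_{t+1},z)$ and $y$ is fixed. By strong convexity-concavity, Jensen's inequality and (12), the left side of (20) is at least

$$d(y)-d(y_{t+1})+\tfrac12\|x_{t+1}-x(y,z)\|^2+\tfrac12\|x_{t+1}-\tilde x\|^2+\tfrac\mu2\|y_{t+1}-y\|^2.$$

We have $\mathbb E\langle\bar\xi^y,y-u_t\rangle=0$. We also have the pathwise bounds

$$\begin{aligned}
\tfrac\mu2\|y_{t+1}-y\|^2&\ge\tfrac\mu4\|u_t-y\|^2-\tfrac\tau4Q,\\
\langle G^x+\bar\xi^x,\tilde x-x_t\rangle&\le\frac{\|G^x\|^2+\|\bar\xi\|^2}{4\tau}+2\tau\|\tilde x-x_t\|^2,\\
\frac{\|G\|^2}{4\tau}&\le\frac\tau2\big(Q+\|w^m-w^0\|^2\big).
\end{aligned}$$

Since $\frac18+\frac14+\frac1{256}<\frac12$, the term $-\tau Q$ absorbs all the errors. We obtain

$$\begin{aligned}
&\mathbb E\big[d(y)-d(y_{t+1})+\tfrac12\|x_{t+1}-x(y,z)\|^2+\tfrac12\|x_{t+1}-\tilde x\|^2\big]+\tfrac\mu4\|u_t-y\|^2\\
&\qquad\le\mathbb E\Big[\langle G^y,y-u_t\rangle-\frac{\|G^y\|^2}{4\tau}+2\tau\|\tilde x-x_t\|^2\Big].
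\end{aligned}\tag{21}$$

The momentum update and $\theta^2/\mu=1/(4\tau)$ give

$$\tfrac\mu4\|v_{t+1}-y^*\|^2\le\tfrac{(1-\theta)\mu}4\|v_t-y^*\|^2+\tfrac{\theta\mu}4\|u_t-y^*\|^2+\theta\langle G^y,(1-\theta)v_t+\theta u_t-y^*\rangle+\frac{\|G^y\|^2}{4\tau}.$$

To its expectation, add $1-\theta$ times (21) at $y=y_t$ and $\theta$ times (21) at $y=y^*$. All terms containing $G^y$ cancel, because $(1+\theta)u_t=y_t+\theta v_t$.

Finally, $\tau\le1/48$ implies

$$2\tau\|\tilde x-x_t\|^2\le\tfrac18\big(\|\tilde x-x_{t+1}\|^2+\|x_{t+1}-x(y_t,z)\|^2+\|x(y_t,z)-x_t\|^2\big).$$

As $\theta\le1/2$, the first two terms are absorbed on the left, leaving at least $\frac14\|x_{t+1}-\tilde x\|^2$. The last coefficient is at most $(1-\theta)/4$. This proves the lemma. ∎

*Proof of Proposition V.1.* By (4), (5) and (12), the function $z\mapsto\sqrt{P(z)-d(y_t;z)}$ is $\sqrt2$-Lipschitz. With (11) and (13), this shows that $\sqrt{\mathcal E_t(\cdot)}$ is $2$-Lipschitz. Lemma V.1 and Young's inequality then give

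$$\mathbb E_t\mathcal E_{t+1}(z_{t+1})\le(1-\theta/2)\mathcal E_t(z_t)+\frac{8\rho^2}\theta\|x_t-z_t\|^2.$$

By (12) and Cauchy–Schwarz, $\|x_t-x^*(z_t)\|^2\le6\mathcal E_t(z_t)$. Hence (5) gives

$$P(z_{t+1})\le P(z_t)-(\rho-\rho^2)\|x_t-z_t\|^2+6\rho\,\mathcal E_t(z_t).$$

Add the two inequalities and use $\theta=24\rho$. ∎

## Appendix E. Properties of the Hard Instance

*Proof of Lemma VI.1.* Run the algorithm with the modified answers described in the lemma. Before call $t$, condition on its random seed, its history and the secrets in $S_{t-1}$. The other secrets remain independent and uniform.

If the feasible set lies in a ball of radius $B_0$ about the origin, block $\alpha$ of a feasible point has at most $B_0^2/(\omega_\alpha\delta^2)$ entries of modulus at least $\delta$. Take a union bound over the nodes, the $N$ queries and the output. With probability tending to one as $M\to\infty$, uniformly over algorithms, every unrevealed node is small at each of these points. On this event, induction shows that the modified run equals the true run. ∎

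*Proof of Lemma VI.2.* Dots denote derivatives along a line. Where $\nu_j>0$,

$$\nu_j\le\|\mathbf y_{j,k}\|,\qquad|\dot\nu_j-\dot{\bar y}_j|\le\beta\|\dot{\mathbf y}_{j,k}\|,\qquad-\beta\frac{\|\dot{\mathbf y}_{j,k}\|^2}{\|\mathbf y_{j,k}\|}\le\ddot\nu_j\le0.\tag{22}$$

*Smoothness.* The two terms containing $\nu_j$ have $\nu_j$-derivatives of modulus at most $(\nu_j)_+$. By (22), their gradients are Lipschitz with an absolute constant. By (10), Cauchy–Schwarz and $\eta\le1/q$,

$$\frac n{n_g}|\ddot\Lambda^g_{j,l}|\le4\sqrt q\,\|\dot{\mathbf y}_{j,l-1}\|\|\dot{\mathbf y}_{j,l}\|+2\|\dot{\mathbf y}_{j,l-1}\|^2+2\|\dot{\mathbf y}_{j,l}\|^2.$$

Every primal node and every tree level occurs in a bounded number of terms. Thus $|\ddot F_i|\le C_1(\|\dot x\|^2+k\sqrt q\|\dot y\|^2)$ almost everywhere.

*Concavity.* Fix $x$. By (9) and (22), the second derivative of the $j$th $\psi$-term is at most $(\dot\nu_j-\dot u_j)^2$ where $\nu_j>0$, and is nonpositive elsewhere. It is therefore at most

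$$2(\dot{\bar y}_j-\dot u_j)^2+2\beta^2\|\dot{\mathbf y}_{j,k}\|^2.$$

The $j$th term of $-W$ contributes at most $\frac\beta{25}\|\dot{\mathbf y}_{j,k}\|^2$. The term $-\beta\|\mathbf y_{j,k}\|^2$ absorbs both multiples of $\|\dot{\mathbf y}_{j,k}\|^2$.

Let $Y_0,\dots,Y_k$ be the values along a uniformly random root-to-leaf path of tree $j$. For $\chi\in[0,1]$ we have $2u^2+2v^2-4\chi uv\ge(u-v)^2$. Apart from the Hessian error in (10), the sum over levels in $U$ thus contributes at most

$$-2k\sum_{l=1}^k\mathbb E(\dot Y_l-\dot Y_{l-1})^2\le-2(\dot{\bar y}_j-\dot u_j)^2.$$

The Hessian errors total at most $8k\eta\|\dot y\|^2$, which $-4k\eta\|y\|^2$ cancels. Hence $\ddot F\le0$ almost everywhere.

*Initial gap.* Since $\nabla_yF(0,0)=0$, concavity gives $\max_yF(0,y)=F(0,0)\le0$. Also,

$$F(x,0)\ge-\sum_j\big[\tfrac12a_j^2+\tfrac12(1+a_j/4)^2+\tfrac52\big]\ge-4T-R^2.\qquad∎$$

*Proof of Lemma VI.3.* Let $F^0$ be the objective with $\eta=\delta=0$ and $\lambda(u,v)=uv$. By (10), $\nabla F\to\nabla F^0$ on the feasible set as $\eta\to0$, uniformly in $M$ and the secrets. It suffices to rule out a point with $s_T<1$ at which $F^0$ has

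$$\mathcal R_x\le\tau_0:=10^{-3},\qquad\mathcal R_y\le R/(200\sqrt k).$$

Below, $U$ and $W$ refer to $F^0$, $a=(a_1,\dots,a_T)$, and $t_l=(\nu_l-(1-s_l)/4)_+$.

*Step 1: the values $s_l$ have a single front.* Let $r_l$ be the residual in the block of $s_l$, so that $\sum_lr_l^2\le\tau_0^2$. If $s_l<1$, it can be raised at unit rate along a feasible direction of norm at most $\sqrt2$. Therefore

$$\sqrt2\,r_l\ge\partial_{s_l}W\ge2(s_{l-1}+2s_l-1)_++\frac{t_l}{100}+\mathbf 1_{l<T}\big[s_l+(s_l+2s_{l+1}-1)_+\big].$$

In particular, $s_l<1$ excludes $s_{l+1}=1$. Let $j$ be the first index with $s_j<1$. Then $s_l\le\sqrt2r_l$ for $j\le l<T$, and so

$$\sum_l(s_{l-1}-s_l)_+^2\le4,\qquad4s_j+t_j/100\le\sqrt2\tau_0.\tag{23}$$

*Step 2: $\|a\|\le R/2$.* Let $y'$ give every node of tree $l$ the value $2a_l$, with all other entries zero. Then $\|2y'\|\le4\sqrt{k+1}R$, so $2y'\in\mathcal Y$. The sums over levels vanish at $y'$, and

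$$2U(a,y')=\big((1-2\beta)^2-8\beta\big)\|a\|^2\ge\tfrac78\|a\|^2.$$

The function $U$ is positively homogeneous of degree two in $(a,y)$. It is concave in $y$ by the preceding proof. Euler's identity and concavity give

$$\langle\nabla_aU,a\rangle=2U(a,y)-\langle\nabla_yU,y\rangle\ge2U(a,y')-\langle\nabla_yU,2y'-y\rangle.$$

Now $\nabla_yU=\nabla_yF^0+\nabla_yW$. The bound on $\mathcal R_y$ and the diameter $12\sqrt kR$ give $\langle\nabla_yF^0,2y'-y\rangle\le R^2/16$. When $t_l>0$, we have $\langle\nabla\nu_l,y\rangle=\nu_l\ge t_l$ and $\langle\nabla\nu_l,2y'\rangle\le5a_l$. Hence

$$\langle\nabla_yW,2y'-y\rangle\le\tfrac1{25}\sum_lt_l(5a_l-t_l)\le\tfrac14\|a\|^2.$$

Further, $\partial_{a_l}W\le(s_{l-1}-s_l)/4+a_l/8$. So (23) gives $\langle\nabla_aW,a\rangle\le\|a\|/2+\|a\|^2/8$.

Shrinking $a$ is feasible, which implies $\langle\nabla_aF^0,a\rangle\le\tau_0\|a\|$. Combining these bounds yields

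$$\tfrac12\|a\|^2\le R^2/16+\|a\|.$$

Since $R\ge8$, this forces $\|a\|\le R/2$.

*Step 3: raising $a_j$ gives descent.* The value $a_j$ can be raised at unit rate along a feasible direction of norm at most $\sqrt2$. Indeed, if the norm constraint is tight, the non-secret entries of the $a$-blocks have joint norm at least $\sqrt3R/2>a_j$. Shrinking them at unit speed keeps the direction feasible and does not affect $F^0$. Thus $\partial_{a_j}F^0\ge-\sqrt2\tau_0$.

On the other hand, $s_{j-1}=1$, (9) and (23) give

$$\partial_{a_j}F^0\le\frac{(\nu_j)_+}2-\frac{1-s_j}4\le\frac{t_j}2-\frac{1-s_j}8\le50\sqrt2\tau_0-\frac18<-\sqrt2\tau_0.$$

This is a contradiction. ∎

*Proof of Lemma VI.4.* Divide the calls into $T$ windows of length $N_0=\lfloor\beta^2kq/3\rfloor\ge1$. For call $t$ in window $j$, let $S_t$ contain:

- all nodes of earlier stages;
- the node $a_j$;
- each node of tree $j$ whose word is a subsequence of the group labels queried in this window up to call $t$, including the root.

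The number of leaves of tree $j$ in $S_t$ is at most

$$\binom{N_0}k\le(3N_0/k)^k\le\beta^2q^k.$$

Suppose that all nodes outside $S_{t-1}$ are small. By Cauchy–Schwarz, the leaves in $S_t$ contribute at most $\beta\|\mathbf y_{j,k}\|$ to $\bar y_j$. The other leaves contribute less than $\delta$. So $\nu_j<0$, and likewise $\nu_l<0$ for $l>j$, both before and after the replacement in Lemma VI.1.

By (9) and the offsets $2\delta$, the $\psi$-terms and the terms of $W$ in stages after $j$ vanish locally. In stage $j$, only $-\phi(a_j-u_j-2\delta)$ and $\phi(s_{j-1}+a_j/4-2\delta)$ can remain. They involve only nodes in $S_t$. The block norms do not depend on the secrets.

Finally, let $g$ be the group of $i_t$. The component $F_{i_t}$ contains only links of the form $\lambda(y_{l,\alpha},y_{l,\alpha g})$. If the child $\alpha g$ belongs to $S_t$, so does its parent, and the link is unchanged. Otherwise neither endpoint belongs to $S_{t-1}$. Both are then small, and the link vanishes locally before and after the replacement.

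This verifies the hypothesis of Lemma VI.1. The node $s_T$ belongs to none of the sets $S_t$. ∎
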